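# Label Noise Counts Neurons: Learning the Optimal Kernel with Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether noisy gradient descent on a wide two-layer network can learn the best kernel for a regression problem with noisy labels. We study the two-timescale label noise procedure of Takakura and Suzuki (2024) with a single output, where its objective is non-convex. We show that this objective is exactly an average, over random subnetworks, of the training error plus a multiple of the number of neurons. Using this identity, we prove that the procedure, at any finite width above the sample size, satisfies an oracle inequality over the kernels that the first layer can express. With one choice of hyperparameters, it attains the rate $\tilde O(md/n)$ for teachers with $m$ neurons, and the minimax exponent in $n$ for multi-index models of every smoothness. At infinite width, we prove a guarantee for annealed label noise without using convexity. We also show that, without label noise, mean-field Langevin dynamics can lose a factor $\tilde\Omega(n^{1/3})$ under every choice of hyperparameters.

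## 1 Introduction

The first layer of a two-layer network defines a kernel, and the second layer performs regression with it. Takakura and Suzuki (2024) made this view precise by letting the second layer move infinitely fast. They showed that mean-field Langevin dynamics (MFLD) then minimizes a convex functional of the first layer. Their motivating question was whether MFLD can learn the optimal kernel while excluding the effect of noise.

That question remained open. The risk of kernel regression is the sum of a bias and a variance, and the variance is governed by the degrees of freedom of the kernel. The convex functional does not charge for the variance. Takakura and Suzuki therefore added artificial noise to the labels of the second layer, which penalizes the degrees of freedom. However, their convergence theorem for this procedure requires at least as many outputs as samples, and they give no risk bound for it. Their generalization bound concerns noiseless labels and has order $n^{-1/2}$. We study the following problem.

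*With a single output and noisy labels, can the trained network predict as well as if the best kernel had been known in advance?*

The answer is yes, up to a logarithm and a factor in the variance that pays for locating each neuron. The reason is that label noise acts as an $\ell_0$ penalty. Our results are as follows.

- For every first layer and every ridge parameter, the label noise objective is an average of width-penalized training errors (Theorem 3.2). Its value bounds the risk, uniformly over all first layers (Theorem 3.3).
- The discrete-time procedure with one output and any width $N\ge n$ satisfies an oracle inequality over kernels (Theorem 4.2). It adapts to an unknown teacher width, index dimension and smoothness (Corollaries 4.3 and 4.4).
- At infinite width, annealed label noise attains the $n^{-1/2}$ rate on Barron functions and the $n^{-1}$ rate on a single neuron, up to logarithms (Theorem 5.1). The latter does not extend to two neurons (Proposition 6.2).
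- The fast rates are out of reach for MFLD without label noise (Theorem 6.1). The variance of the label noise must also grow linearly with the dimension (Proposition 6.3).

These results concern statistical efficiency. As in Takakura and Suzuki (2024), the bounds on training time are exponential.

### 1.1 Related Works

**Mean-field Langevin dynamics.** The convergence theory rests on convexity (Hu et al., 2021; Nitanda et al., 2022; Chizat, 2022), also in the two-timescale limit (Wang et al., 2024). Mousavi-Hosseini et al. (2025) obtain vanishing excess risk for Lipschitz multi-index models with a sample size nearly linear in an effective dimension. Shang et al. (2026) obtain parametric rates for Gaussian index models with a well-specified link. Our finite-width theorem gives parametric and nonparametric rates at once, allows misspecification, and holds for any bounded input distribution.

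**Label noise.** In ordinary SGD, label noise penalizes the trace of the Hessian (Blanc et al., 2020; Li et al., 2022). For diagonal networks this is a weighted $\ell_1$ penalty (Pillaud-Vivien et al., 2022). Suzuki and Suzuki (2024) study a degrees of freedom penalty for linear networks with many outputs.

**Model selection.** Explicit penalties on the width are known to give oracle inequalities (Barron, 1994). Here the width is fixed and the penalty comes from the injected noise. Wipf and Rao (2004) found a related link between $\ell_0$ minimization and a log-determinant penalty on the kernel. Zhang et al. (2017) prove slow rates for coordinate-separable penalties, whereas our lower bound uses symmetry. Our annealing argument is in the spirit of path following for non-convex penalties (Wang et al., 2014) and of greedy approximation (Barron et al., 2008).

**Determinantal point processes.** It is known that ridge regression is an average of least squares fits on determinantal subsets (Dereziński et al., 2020; Schreurs et al., 2020; Dereziński and Mahoney, 2021). Lemma A.1 is a version of this fact for general measures. Our contribution is to connect it to label noise and to the risk of a kernel learned from the labels.

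### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\rho$ for the $L^2$ norm under the input distribution. For a function $g$, the vector $g(X)\in\mathbb R^n$ lists its values on the training inputs, $\|g\|_n^2=\|g(X)\|^2/n$, and $\bar g$ is $g$ clipped to $[-1,1]$. The set $\mathcal P$ consists of the probability measures on $\mathbb R^p$ with $m_2(\mu):=\int\|w\|^2d\mu<\infty$. The relative entropy and Fisher information of $\mu$ with respect to $\nu$ are $\mathrm{KL}(\mu\|\nu)$ and $I(\mu\|\nu)$. The letters $c,C$ denote positive universal constants unless stated otherwise.

## 2 Problem Settings

### 2.1 Two-timescale Limit and the Induced Kernel

We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $|y_i|\le1$. Put $f^\circ(x)=\mathbb E[y\mid x]$, $Y=(y_i)_{i\le n}$ and $\varepsilon=Y-f^\circ(X)$. A neuron is a function $h(\cdot;w)$ with $w\in\mathbb R^p$, and $h_w:=h(X;w)$.

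Fix a sufficiently large universal constant $C_1$ and a size bound $B\ge\max\{n,p,100C_1\}$. The risk bounds depend on $B$ only through $\log B$.

**Assumption 2.1.** For every input $x$, the map $w\mapsto h(x;w)$ is smooth with bounded derivatives. Moreover, $h(x;0)=0$, $|h|\le1$, $\|\nabla_wh\|\le B$ and $\|\nabla_w^2h\|_{\rm op}\le B$.

An example is $\tanh(u\cdot x+b)$ with $w=(u,b)$, $p=d+1$ and $\|x\|^2\le d$.

For $\mu\in\mathcal P$, the functions $\int a(w)h(\cdot;w)d\mu(w)$ form an RKHS $\mathcal H_\mu$, whose norm is the least possible $\|a\|_{L^2(\mu)}$. Given a ridge parameter $\gamma>0$, define
$$K_\mu=\int h_wh_w^\top d\mu,\qquad S_\mu=K_\mu(K_\mu+\gamma I)^{-1},\qquad R_\mu=I-S_\mu,\qquad D(\mu)=\operatorname{tr}S_\mu .$$
We drop the subscript $\mu$ when it is clear. The number $D(\mu)$ is the empirical degrees of freedom.

In the two-timescale limit, the network $f_\mu$ minimizes $\|Y-f(X)\|^2+\gamma\|f\|_{\mathcal H_\mu}^2$. Its second layer is $a_\mu(w)=\langle h_w,RY\rangle/\gamma$, its fitted values are $SY$, and the minimum value is $Y^\top RY$.

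### 2.2 Label Noise Procedure

Let $\xi\in\mathbb R^n$ have independent entries, uniform on $[-\sqrt{3s},\sqrt{3s}]$, so that their variance is $s$. The procedure fits the second layer to $Y+\xi$ and evaluates the regularized loss against $Y$. This gives
$$J^\xi(\mu)=\|Y-S(Y+\xi)\|^2+(Y+\xi)^\top SR\,(Y+\xi)=Y^\top RY+\xi^\top S\xi ,$$
whose expectation over $\xi$ is
$$J_s(\mu)=Y^\top R_\mu Y+sD(\mu).$$
The first term is convex in $\mu$ and the second is concave.

Let $\kappa>0$ be the weight decay and $\nu=N(0,I/(2\kappa))$. For $W=(w_1,\dots,w_N)$, let $\mu_W=\frac1N\sum_j\delta_{w_j}$. Starting from $W_0\sim\nu^{\otimes N}$, the procedure iterates
$$W_{k+1}=W_k-\eta\left(N\nabla_WJ^{\xi_k}(\mu_{W_k})+2\kappa W_k\right)+\sqrt{2\eta}\,\zeta_k, \tag{1}$$
with fresh label noise $\xi_k$ and standard Gaussian $\zeta_k$ at every step. This is the algorithm of Takakura and Suzuki at temperature $1/(2n)$, after multiplying their objective by $2n$.

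Unless stated otherwise, the hyperparameters are
$$\gamma=\kappa=B^{-5},\qquad s=s_\star:=100M,\qquad\text{where } M:=C_1p\log B. \tag{2}$$
They do not depend on the target. Note that $s_\star\le B^3$.

## 3 Label Noise as a Penalty on the Width

For a tuple $A=(w_1,\dots,w_m)$, put $|A|=m$ and let $G_A$ be the Gram matrix of $h_{w_1},\dots,h_{w_m}$. When $G_A$ is invertible, let $f_A=\sum_jc_jh(\cdot;w_j)$ be the unregularized least squares fit to $Y$. For the empty tuple, set $\det G_A=1$ and $f_A=0$.

**Definition 3.1 (Random subnetwork).** The law $\pi_\mu$ on tuples of length $0\le m\le n$ is
$$\pi_\mu(dA)=\frac{\det G_A}{\gamma^m\,m!\,\det(I+K_\mu/\gamma)}\,\mu^{\otimes m}(dA).$$

This is a determinantal point process. For a finite network it can be sampled in polynomial time.

**Theorem 3.2.** For every $\mu\in\mathcal P$, $\gamma>0$ and $s\ge0$, with $A\sim\pi_\mu$,
$$J_s(\mu)=\mathbb E_A\Big[\|Y-f_A(X)\|^2+s|A|\Big],\qquad D(\mu)=\mathbb E_A|A|,\qquad f_\mu=\mathbb E_Af_A .$$
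Consequently, as $\gamma\downarrow0$, the value $\inf_\mu J_s(\mu)$ converges to the infimum of $\|Y-g(X)\|^2+s\cdot\mathrm{width}(g)$ over all finite networks $g$.

The proof is in Appendix B.1. The variance of the label noise is thus the price of one neuron, whatever the size of its weights.

We measure the quality of a first layer by
$$\mathcal R(\mu)=\mathbb E_{A\sim\pi_\mu}\max\left\{\|f_A-f^\circ\|_n^2,\ \|\bar f_A-f^\circ\|_\rho^2\right\}\le4 .$$
This quantity controls three errors:
$$\|f_\mu-f^\circ\|_n^2\le\mathcal R(\mu),\qquad \|\mathbb E_A\bar f_A-f^\circ\|_\rho^2\le\mathcal R(\mu),\qquad \tfrac1nf^\circ(X)^\top R_\mu f^\circ(X)\le\mathcal R(\mu). \tag{3}$$
The first is the error of the trained network against the noiseless target on the sample. The second is the population error when each subnetwork is clipped before averaging. Our distribution-free population bounds refer to this clipped predictor, or to a single sampled $\bar f_A$. The third measures the part of the target that the learned kernel misses.

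**Theorem 3.3.** With probability at least $1-1/n$, every $\mu\in\mathcal P$ satisfies
$$\tfrac n2\mathcal R(\mu)\le Y^\top R_\mu Y-\|\varepsilon\|^2+M\,(D(\mu)+1)+\tfrac\kappa8m_2(\mu). \tag{4}$$

Appendix B.2 proves (3) and (4). The kernel may depend on the labels in any way. Since $s_\star\ge M$, a network with a small objective cannot overfit.

## 4 Oracle Inequality over Kernels

Let $\Sigma_\mu=\int h(\cdot;w)\otimes h(\cdot;w)\,d\mu$ be the integral operator of the kernel, and put $d_\lambda(\mu)=\operatorname{tr}\Sigma_\mu(\Sigma_\mu+\lambda)^{-1}$.

**Definition 4.1 (Optimal kernel benchmark).**
$$\mathrm{OPT}=\inf_{m_2(\mu)\le B^2}\ \inf_{\lambda\ge B^{-3}}\ \inf_{g\in\mathcal H_\mu}\left\{\|f^\circ-g\|_\rho^2+\lambda\|g\|_{\mathcal H_\mu}^2+\frac{s_\star}n\,d_\lambda(\mu)\right\}.$$

This is the usual bias–variance bound for kernel ridge regression (Caponnetto and De Vito, 2007), optimized over the kernel and the ridge, with the variance multiplied by $s_\star=O(p\log B)$. A factor $p$ is unavoidable. A single neuron has $d_\lambda\le1$, but learning it means estimating $p$ parameters.

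**Theorem 4.2.** Run (1) with the hyperparameters (2) and any width $N\ge n$. If $\eta\le e^{-CNns_\star}$ and $k\eta\ge e^{CNns_\star}$, then
$$\mathbb E\left[\mathcal R(\mu_{W_k})+\frac{s_\star}nD(\mu_{W_k})\right]\le2\,\mathrm{OPT}+\frac{s_\star}n .$$
The expectation is over the data and the algorithm.

The proof is in Appendix C.1. Its mixing step is standard. The random subnetwork enters twice. Applied to the learned kernel, it converts a small objective into a small risk. Applied to the benchmark kernel, it shows that $n$ particles match any infinitely wide first layer, so there is no Monte Carlo error in $N$.

Call $g=\sum_{j=1}^mc_jh(\cdot;w_j)$ *admissible* if $\sum_j|c_j|\le B$ and $\max_j\|w_j\|\le B$.

**Corollary 4.3.** In Theorem 4.2, every admissible $g$ of width $m$ gives
$$\mathbb E\,\mathcal R(\mu_{W_k})\le2\|f^\circ-g\|_\rho^2+(2m+2)\,s_\star/n .$$
If $f^\circ=g$, then also $\mathbb E\,D(\mu_{W_k})\le2m+2$.

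The neurons of $g$ may be arbitrarily close to each other and may have either sign.

**Corollary 4.4.** Let $h=\tanh(u\cdot x+b)$, $\|x\|^2\le d<n$ and $B=\max\{n^2,100C_1\}$. Suppose that $f^\circ(x)=\phi(Ux)$, where $U\in\mathbb R^{\ell\times d}$, $\|U\|_{\rm op}\le1$, $Ux\in[-1,1]^\ell$ almost surely, and $\phi$ lies in the unit ball of the Hölder space $C^\beta(\mathbb R^\ell)$. Then, in Theorem 4.2,
$$\mathbb E\,\mathcal R(\mu_{W_k})\le C_{\ell,\beta}\,(d/n)^{\frac{2\beta}{2\beta+\ell}}(\log n)^{\ell+1}.$$

Both corollaries are proved in Appendix C.2. The exponent of $n$ is minimax even when $U$ is known (Stone, 1982), and the sample complexity is nearly linear in $d$. We do not claim that the joint dependence on $d$ and $n$ is optimal. The algorithm knows none of $U$, $\ell$ and $\beta$.

## 5 Annealed Label Noise at Infinite Width

The time in Theorem 4.2 grows with $N$, so the mean-field limit needs a different argument. The first variation of $J_s$ is
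$$V_{s,\mu}(w)=\frac1\gamma\Big(s\|R_\mu h_w\|^2-\langle h_w,R_\mu Y\rangle^2\Big). \tag{5}$$
A neuron is therefore favored when its correlation with the residual is large compared with the part of it that the kernel does not yet express. This is the selection rule of forward regression.

Let $Z_t$ be a Brownian motion, and consider
$$dw_t=-\big(\nabla V_{s(t),\mu_t}(w_t)+2\kappa w_t\big)dt+\sqrt2\,dZ_t,\qquad\mu_t=\mathrm{Law}(w_t),\qquad\mu_0=\nu. \tag{6}$$
Put $T=\exp(B^{17})$. The noise level is $s(t)=B^{10}$ for $t\le T$. It then decays as $B^{10}e^{-(t-T)/T}$ until it reaches $s_\star$, at a time $t_\star\le T(1+10\log B)$, and stays there.

**Theorem 5.1.** For every admissible $g=\sum_{j=1}^mc_jh(\cdot;w_j)$, of any width,
$$\mathbb E\sup_{t\ge t_\star}\mathcal R(\mu_t)\le C\left(\|f^\circ-g\|_\rho^2+\sqrt{\frac{s_\star}n}\sum_{j\ge2}|c_j|+\frac{s_\star\log B}n\right).$$

The proof is in Appendix D. It follows the excess free energy divided by $s(t)$. The dissipation almost cancels the growth of this ratio caused by lowering $s$, whether or not $\mu_t$ approaches a global minimizer.

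Suppose that $f^\circ=\int h(\cdot;w)d\alpha(w)$, with $\alpha$ supported on $\|w\|\le B$ and $\|\alpha\|_{\rm TV}\le B$. The theorem then gives $\tilde O(\|\alpha\|_{\rm TV}\sqrt{p/n}+p/n)$, with noisy labels and without knowledge of the norm. Since the sum omits $c_1$, a single neuron is learned at the rate $\tilde O(p/n)$. No early stopping is needed.

## 6 Lower Bounds

We use the following *rare pattern problem*. Let $L=2^d$ and $n=L^3$. The input lies in $\{\pm1\}^d$, equals $\mathbf 1$ with probability $L^{-2}$, and is otherwise uniform on the remaining points. The target is $f^\circ(x)=\frac12\mathbb 1[x=\mathbf 1]$, and the noise is uniform on $\{\pm\frac12\}$ and independent of $x$.

**Theorem 6.1.** With probability tending to one as $d\to\infty$, the following holds for all proper convex functionals $\Omega$ on $\mathbb R^{\{\pm1\}^d}$ that are invariant under sign changes of the input coordinates. Every minimizer $\hat f$ of $\|Y-f(X)\|^2+\Omega(f)$ satisfies
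$$\min\left\{\|\hat f-f^\circ\|_n^2,\ \|\hat f-f^\circ\|_\rho^2\right\}\ge c\,n^{-2/3}.$$

The proof is in Appendix E.1. For neurons $\varphi(u\cdot x+b)$, the limit of two-timescale MFLD without label noise, at temperature $\tau$, has this form with
$$\Omega(f)=\inf\left\{\gamma\|a\|_{L^2(\mu)}^2+\tau\,\mathrm{KL}(\mu\|\nu):f=\textstyle\int a\,h\,d\mu\right\}.$$
This functional is convex because the expression is jointly convex in $(a\mu,\mu)$, and it is invariant because $\nu$ is isotropic. The theorem thus covers every $\varphi,\gamma,\kappa,\tau$, even when they are chosen after seeing the data and the target. It also covers ordinary MFLD with isotropic weight decay, variation norm penalties, and ridge regression with dot-product kernels.

Label noise does polynomially better. Take $B=n$. The network
$$\tfrac14\Big[\tanh\big((\textstyle\sum_ix_i-d+1)\log n\big)+\tanh(\log n)\Big] \tag{7}$$
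is within $n^{-2}$ of $f^\circ$, so Corollary 4.3 gives $O(\log^2n/n)$.

The separation also holds at infinite width. Let $\varphi$ be a smooth ramp, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $f^\circ$ is a multiple of one neuron, and Theorem 5.1 gives $O(\log^3n/n)$. In this problem $\|\cdot\|_n$ and $\|\cdot\|_\rho$ are equivalent with high probability, so no clipping is needed.

The same problem shows that Theorem 5.1 cannot omit two coefficients from its sum.

**Proposition 6.2.** Run (6) on the rare pattern problem with tanh neurons and $B=n$. With probability tending to one, for all $t\ge t_\star$ we have $\|f_{\mu_t}-f^\circ\|_n^2\ge cn^{-2/3}$, and $J_{s_\star}(\mu_t)+\mathrm{KL}(\mu_t\|\nu)$ exceeds its infimum by at least $cn^{1/3}$.

In particular, global convergence in the mean-field limit can fail for a single output. Finally, the noise level in (2) is optimal up to its logarithm.

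**Proposition 6.3.** Let the neurons be tanh, let $x$ have a density on $\mathbb R^d$ with $d\ge2$, and let $y$ be an independent fair sign, so that $f^\circ=0$. Suppose that $n\ge\max\{3d,16\}$, $\gamma\le n^{-2}$ and $s\le d/16$. Almost surely, every $\mu$ with $J_s(\mu)\le\inf J_s+n/16$ has $\|f_\mu-f^\circ\|_n^2\ge1/4$.

The two propositions are proved in Appendices E.2 and E.3. The bias–variance calculation for a fixed kernel suggests $s=2\operatorname{Var}(\varepsilon_i)$. For a learned kernel in high dimension, that choice can memorize pure noise.

## 7 Conclusion

In the two-timescale limit, label noise charges a fixed price for each neuron of a random subnetwork. When this price is of order $p\log B$, noisy gradient descent on an overparameterized network competes with the best kernel and the best narrow network. No tuning of the convex dynamics achieves this. At infinite width part of the advantage survives, while the rest can be blocked by an energy barrier. It remains open to find natural conditions on the data under which the procedure is also computationally efficient.

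## A Auxiliary Lemmas

Let $Q_A$ be the projection onto the orthogonal complement of $\operatorname{span}\{h_w:w\in A\}$.

**Lemma A.1.** For any $\gamma>0$, $\pi_\mu$ is a probability measure, and $A\sim\pi_\mu$ satisfies
$$\mathbb EQ_A=R_\mu,\qquad\mathbb Ef_A=f_\mu,\qquad\mathbb E\operatorname{tr}G_A^{-1}\le\frac1\gamma,\qquad\mathbb E\sum_{w\in A}\|w\|^2\le\frac{n\,m_2(\mu)}\gamma .$$
The coefficients of $f_A$ satisfy $\|c\|^2\le n\operatorname{tr}G_A^{-1}$.

*Proof.* Let $\chi$ be a finite measure on $\mathbb R^n$ with bounded support. Expansion in principal minors and the integral Cauchy–Binet formula give
$$\det\Big(I+\int zz^\top d\chi\Big)=\sum_{m=0}^n\frac1{m!}\int\det\big(\langle z_i,z_j\rangle\big)_{i,j\le m}\,d\chi^{\otimes m}.$$
Take $\chi$ to be the image of $\mu/\gamma$ under $w\mapsto h_w$. This shows that $\pi_\mu$ has mass one.

Now add a unit atom at a vector $z$. The left side is multiplied by $1+z^\top Rz$. On the right side, tuples that use the new atom twice contribute zero, and appending $z$ to $A$ multiplies the Gram determinant by $\|Q_Az\|^2$. The right side is therefore multiplied by $1+\mathbb E\|Q_Az\|^2$. Hence $\mathbb EQ_A=R$.

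The same rule for Gram determinants gives
$$\mathbb E\sum_{w\in A}\Phi(A\setminus w,w)=\frac1\gamma\,\mathbb E\int\Phi(A,w)\|Q_Ah_w\|^2d\mu(w) \tag{8}$$
for any $\Phi$ that is symmetric in its tuple argument and for which the right side converges absolutely. Below, we set $\Phi(A,w)=0$ when $Q_Ah_w=0$.

The coefficient of $w$ in $f_A$ is $\langle Y,Q_{A\setminus w}h_w\rangle/\|Q_{A\setminus w}h_w\|^2$. So (8) gives
$$\mathbb Ef_A(x)=\gamma^{-1}\int\langle Y,Rh_w\rangle h(x;w)\,d\mu=f_\mu(x).$$
The diagonal entries of $G_A^{-1}$ are $\|Q_{A\setminus w}h_w\|^{-2}$, so (8) gives the third claim. The fourth follows from $\Phi=\|w\|^2$ and $\|h_w\|^2\le n$. Finally, $c^\top G_Ac=\|f_A(X)\|^2\le n$. ∎

**Lemma A.2 (Gaussian log-Sobolev inequality; Holley and Stroock, 1987).** Let $\Pi\propto e^{-V}\nu^{\otimes N}$ with $V$ bounded. Then $I(q\|\Pi)\ge2\alpha\,\mathrm{KL}(q\|\Pi)$ for all $q$, where $\alpha=2\kappa e^{-(\sup V-\inf V)}$.

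**Lemma A.3.** Let $0\le s\le B^{10}$.

1. $V_{s,\mu}$ has oscillation at most $2B^{16}$ and is $B^{18}$-Lipschitz. The functional $J_s$ is $B^{18}$-Lipschitz for the 1-Wasserstein distance.
2. The Gaussian $\nu_w=N(w,B^{-38}I)$ has $\mathbb E_{w'\sim\nu_w}\|w'-w\|\le B^{-18}$ and $\mathrm{KL}(\nu_w\|\nu)\le\kappa\|w\|^2+M/2$.
3. Any law $q$ on $(\mathbb R^p)^N$ has $\mathrm{KL}(q\|\nu^{\otimes N})\ge\frac\kappa2\mathbb E_q\|W\|^2-Np$.

*Proof.* The differential of $R$ is $-R\,(dK)\,R/\gamma$, which proves (5). Thus $V(w)=h_w^\top Hh_w$ for a symmetric matrix with $\|H\|_{\rm op}\le(n+s)/\gamma$, and $-n^2/\gamma\le V\le sn/\gamma$. We have $\|h_w\|\le\sqrt n$, and $w\mapsto h_w$ is $B\sqrt n$-Lipschitz. This proves the bounds on $V$. Integrating along a segment of measures gives the bound on $J_s$.

The second part follows from the formula for the relative entropy of Gaussians. The third follows from the Donsker–Varadhan inequality and $\int e^{\kappa\|w\|^2/2}d\nu=2^{p/2}$. ∎

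## B Proofs for Section 3

### B.1 Proof of Theorem 3.2

We have $\|Y-f_A(X)\|^2=Y^\top Q_AY$ and $|A|=n-\operatorname{tr}Q_A$. Lemma A.1 gives the three identities, and hence the lower bound on $\inf J_s$.

Conversely, let $g$ have $m\ge1$ distinct neurons with coefficients $c$, and let $\mu$ be uniform on them. Then $\|g\|_{\mathcal H_\mu}^2\le m\|c\|^2$ and $D(\mu)\le m$, so
$$J_s(\mu)\le\|Y-g(X)\|^2+sm+\gamma m\|c\|^2. \tag{9}$$
For $m=0$, take $\mu=\delta_0$. Letting $\gamma\downarrow0$ finishes the proof. ∎

### B.2 Proof of (3) and Theorem 3.3

The first two bounds in (3) are Jensen's inequality. The third follows from $\|Q_Af^\circ(X)\|\le\|f^\circ(X)-f_A(X)\|$ and Lemma A.1.

**A fixed function.** Fix $g$, and put $z=g(X)-f^\circ(X)$ and
$$\mathcal E(g)=\|Y-g(X)\|^2-\|\varepsilon\|^2=\|z\|^2-2\langle\varepsilon,z\rangle .$$
Given $X$, Hoeffding's lemma yields $\mathbb E\exp(\frac12\langle\varepsilon,z\rangle-\frac18\|z\|^2)\le1$. Hence $\mathcal E(g)\ge\frac12\|z\|^2-4t$ with probability at least $1-e^{-t}$.

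Next, $\mathcal E(g)\ge\mathcal E(\bar g)$. The latter is a sum of $n$ i.i.d. terms bounded by $4$, with mean $r=\|\bar g-f^\circ\|_\rho^2$ and second moment at most $16r$. Bernstein's inequality gives $\mathcal E(\bar g)\ge nr/2-Ct$ with probability at least $1-e^{-t}$.

**Regular subnetworks.** Call $A$ regular if $\operatorname{tr}G_A^{-1}\le B^{13}$ and $\sum_{w\in A}\|w\|^2\le B^{13}$. For a regular $A$ of size $m$, Lemma A.1 places the parameters of $f_A$ in a ball of radius $B^8$ in $\mathbb R^{m(p+1)}$.

On this ball, $\mathcal E(g)$, $n\|g-f^\circ\|_n^2$ and $n\|\bar g-f^\circ\|_\rho^2$ are $B^C$-Lipschitz in the parameters. A deterministic net with at most $B^{Cmp}$ points therefore approximates all three to within $1$. Take a union bound over these nets and over $0\le m\le n$. With probability at least $1-1/n$, all regular $A$ satisfy
$$\tfrac n2\max\left\{\|f_A-f^\circ\|_n^2,\|\bar f_A-f^\circ\|_\rho^2\right\}\le\mathcal E(f_A)+Cp\log B\,(|A|+1). \tag{10}$$

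**Averaging.** For any $A$, the left side of (10) is at most $2n$, and $\mathcal E(f_A)\ge-4n$. So (10) fails by at most $6n$. By Lemma A.1 and Markov's inequality, every $\mu$ satisfies
$$6n\,\pi_\mu(A\text{ is not regular})\le6n\,\frac{1+n\,m_2(\mu)}{\gamma B^{13}}\le1+\frac\kappa8m_2(\mu).$$
Integrate (10) against $\pi_\mu$ and apply Theorem 3.2. This gives (4) when $C_1$ is large enough. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.2

Write $s=s_\star$. The data are fixed in Steps 1–3.

**Step 1: any kernel can be matched by $N$ particles.** Let $(\mu^\circ,\lambda,g)$ be feasible in Definition 4.1. Let $R^\circ,D^\circ,\pi^\circ$ be the objects attached to $\mu^\circ$ with ridge $\gamma^\circ=n\lambda$ in place of $\gamma$.

Draw $A\sim\pi^\circ$ and put $m=|A|$, so that $m\le n\le N$. If $m=0$, place all particles at $0$. Otherwise, distribute them over $A$ so that each element receives at least $\lfloor N/m\rfloor\ge N/(2m)$. The resulting $W$ has $D(\mu_W)\le m$ and
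$$\|f_A\|^2_{\mathcal H_{\mu_W}}\le2m\|c\|^2\le2n^2\operatorname{tr}G_A^{-1}.$$
Hence
$$J_s(\mu_W)+\kappa m_2(\mu_W)\le\|Y-f_A(X)\|^2+sm+2\gamma n^2\operatorname{tr}G_A^{-1}+\kappa\sum_{w\in A}\|w\|^2 .$$
By Lemma A.1, the last two terms have means at most $2\gamma n/\lambda\le1$ and $\kappa B^2/\lambda\le1$. By Theorem 3.2, some $W^*$ therefore satisfies
$$J_s(\mu_{W^*})+\kappa m_2(\mu_{W^*})\le Y^\top R^\circ Y+sD^\circ+2. \tag{11}$$

**Step 2: mixing.** We use the interpolation of Vempala and Wibisono (2019), and treat the gradient noise by conditioning, as in Das et al. (2023).

Put $\Psi(W)=NJ_s(\mu_W)+\kappa\|W\|^2$ and $\Pi\propto e^{-\Psi}$. Let $q_k$ be the law of $W_k$. Since $0\le J_s\le n(1+s)$, Lemma A.2 applies with $\alpha=2\kappa e^{-Nn(1+s)}$, and $\mathrm{KL}(q_0\|\Pi)\le Nn(1+s)$.

The stochastic gradient in (1) is $\nabla\Psi(W_k)+\Xi$, with $\mathbb E[\Xi\mid W_k]=0$. Assumption 2.1 and the formula for the differential of $R$ give a number $\Lambda\le(NB)^C$ that bounds $\|\Xi\|$, $\|N\nabla_WJ^\xi\|$ and $\|\nabla^2\Psi\|_{\rm op}$. Unrolling (1) as a linear recursion with factor $1-2\kappa\eta$ shows that $\sup_k\mathbb E\|W_k\|^2\le(NB)^C$.

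For $0\le t\le\eta$, let $W(t)=W_k-t(\nabla\Psi(W_k)+\Xi)+\sqrt2Z_t$. Its law $q(t)$ solves the Fokker–Planck equation with drift $-\mathbb E[\nabla\Psi(W_k)+\Xi\mid W(t)]$. The inequalities of Young and Jensen give
$$\frac d{dt}\mathrm{KL}(q(t)\|\Pi)\le-\tfrac12I(q(t)\|\Pi)+\mathbb E\|\nabla\Psi(W(t))-\nabla\Psi(W_k)\|^2+\mathbb E\big\|\mathbb E[\Xi\mid W_k,W(t)]\big\|^2 .$$
The middle term is at most $\eta(NB)^C$. Given $W_k$, the mutual information between $\Xi$ and $W(t)$ is at most
$$\mathbb E\,\mathrm{KL}\big(N(-t\Xi,2tI)\,\|\,N(0,2tI)\big)\le t\Lambda^2/4 .$$
By Pinsker's inequality, the last term is thus at most $t\Lambda^4/2$. Grönwall's inequality now yields
$$\mathrm{KL}(q_k\|\Pi)\le e^{-\alpha\eta k}Nn(1+s)+\eta(NB)^C/\alpha\le1$$
under the stated conditions on $\eta$ and $k$.

**Step 3: the objective is small.** The difference between $\mathrm{KL}(q\|\Pi)$ and $N\mathbb E_qJ_s+\mathrm{KL}(q\|\nu^{\otimes N})$ does not depend on $q$. Compare $q_k$ with $\bigotimes_j\nu_{w_j^*}$ and divide by $N$. Lemma A.3 and (11) give
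$$\mathbb E_{q_k}\left[J_s+\tfrac\kappa2m_2\right]\le Y^\top R^\circ Y+sD^\circ+M+p+4. \tag{12}$$

**Step 4: the risk is small.** Since $2M\le s$, inequality (4) implies
$$n\mathcal R+sD\le2\left(J_s+\tfrac\kappa2m_2-\|\varepsilon\|^2\right)+2M .$$
Outside the event of Theorem 3.3, this fails by at most $12n$, which costs at most $12$ in expectation.

The variational formula for $Y^\top R^\circ Y$ gives
$$\mathbb E\left[Y^\top R^\circ Y-\|\varepsilon\|^2\right]\le n\|f^\circ-g\|_\rho^2+n\lambda\|g\|_{\mathcal H_{\mu^\circ}}^2 .$$
Moreover, $D^\circ=\operatorname{tr}\hat C(\hat C+\lambda)^{-1}$ for the operator $\hat C=\frac1n\sum_ih(x_i;\cdot)^{\otimes2}$ on $L^2(\mu^\circ)$. This trace is concave in $\hat C$, and $\mathbb E\hat C$ has the same nonzero eigenvalues as $\Sigma_{\mu^\circ}$. Thus $\mathbb ED^\circ\le d_\lambda(\mu^\circ)$.

Combining these bounds with (12) and taking the infimum gives
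$$\mathbb E[n\mathcal R+sD]\le2n\,\mathrm{OPT}+4M+2p+20\le2n\,\mathrm{OPT}+s.\qquad∎$$

### C.2 Proofs of Corollaries 4.3 and 4.4

If $g=\int h\,d\alpha$ and $\mu=|\alpha|/\|\alpha\|_{\rm TV}$, then $\|g\|_{\mathcal H_\mu}\le\|\alpha\|_{\rm TV}$. We use this $\mu$, or $\delta_0$ if $\alpha=0$, with $\lambda=B^{-3}$. For an admissible $g$ of width $m$, we have $d_\lambda(\mu)\le m$ and $\lambda\|g\|_{\mathcal H_\mu}^2\le1/n$. This proves Corollary 4.3.

For Corollary 4.4, constants may depend on $\ell$ and $\beta$. Since $\mathcal R\le4$, we may assume that $n$ is large, so that $B=n^2$. Put $F=\lceil(n/d)^{1/(2\beta+\ell)}\rceil$.

**Bias.** Multiply $\phi$ by a smooth cutoff that equals one on $[-1,1]^\ell$, and periodize. Jackson's theorem gives a trigonometric polynomial with integer frequencies $\|\omega\|_\infty\le F$ that is within $CF^{-\beta}$ of $\phi$ on the cube. By Parseval's identity, its coefficients have $\ell_1$ norm at most $CF^{\ell/2}\le C\sqrt n$.

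The function $\psi(t)=\tanh(t+1)-\tanh(t-1)$ is even and $O(e^{-2|t|})$, and
$$\int\psi(t+b)\cos(\theta-b)\,db=\frac{2\pi\sin1}{\sinh(\pi/2)}\cos(t+\theta).$$
Apply this with $t=\omega\cdot Ux$, and truncate the integral to $|b|\le\ell F+\log n$. The truncation error is $O(n^{-2})$. We obtain $g=\int h\,d\alpha$ with
$$\|g-f^\circ\|_\rho\le C(F^{-\beta}+n^{-1}),\qquad\|\alpha\|_{\rm TV}\le Cn^{3/2}.$$
The measure $\alpha$ is supported on weights $(U^\top\omega,b)$ of norm at most $B$. Since $\lambda=n^{-6}$, we have $\lambda\|g\|_{\mathcal H_\mu}^2\le C/n$.

**Degrees of freedom.** The function $\tanh$ is analytic and bounded by one on the strip $|\operatorname{Im}t|\le\pi/4$. By Bernstein's approximation theorem, $\tanh(\cdot+b)$ is within $n^{-3}=\sqrt\lambda$ of a polynomial of degree $CF\log n$ on $[-\ell F,\ell F]$.

Let $P$ project onto the polynomials in $Ux$ of that degree. Every neuron in the support of $\mu$ is within $\sqrt\lambda$ of the range of $P$. Therefore
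$$d_\lambda(\mu)\le\operatorname{rank}P+\lambda^{-1}\operatorname{tr}\big((I-P)\Sigma_\mu\big)\le C(F\log n)^\ell .$$
Substituting these bounds in Theorem 4.2 proves the claim. ∎

## D Proof of Theorem 5.1

The coefficients of (6) are smooth in $w$ and Lipschitz in $(w,\mu)$, so the equation has a unique solution. Define the free energy, the proximal Gibbs measure and the gap by
$$\mathcal F=J_s(\mu)+\mathrm{KL}(\mu\|\nu),\qquad\hat\mu\propto e^{-V_{s,\mu}}\nu,\qquad\mathcal G=\mathrm{KL}(\mu\|\hat\mu).$$
The standard energy identity for the Fokker–Planck equation, which does not use convexity, reads
$$\dot{\mathcal F}=-I(\mu_t\|\hat\mu_t)+\dot sD(\mu_t). \tag{13}$$
By Lemmas A.2 and A.3, $I(\mu\|\hat\mu)\ge2\alpha\mathcal G$ with $\alpha=2\kappa e^{-2B^{16}}$. In particular, $\alpha T\ge1$.

**Step 1: a lower bound on the gap.** Let $v=\max_{\|w\|\le B}(-V(w))$. It is nonnegative because $V(0)=0$. The Donsker–Varadhan inequality, applied with $\nu_w$ at a maximizer $w$, and Lemma A.3 give $\log\int e^{-V}d\nu\ge v-M$. Since $RKR=\gamma SR$, we obtain
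$$\mathcal G\ge\mathrm{KL}(\mu\|\nu)+s\operatorname{tr}(SR)-Y^\top SRY+v-M. \tag{14}$$

**Step 2: the first phase empties the kernel.** We have $R\succeq\frac\gamma{2n}I$ and $Y^\top RY\le n$. So (14) implies $\mathcal G\ge\frac\gamma{2n}\mathcal F-2n-M$. On $[0,T]$ the level $s=B^{10}$ is constant, and (13) gives
$$\mathcal F(T)\le e^{-\alpha\gamma T/n}\,n(1+s)+\frac{2n}\gamma(2n+M)\le B^9=\frac sB. \tag{15}$$

**Step 3: the gap controls the fit.** Put
$$r=RY,\qquad b=Y^\top RY+\mathrm{KL}(\mu\|\nu)-\|\varepsilon\|^2,\qquad u=\frac{\mathcal F-\|\varepsilon\|^2}s=\frac bs+D .$$
Since $R+SR=2R-R^2$, inequality (14) gives
$$b\le\mathcal G+2\langle Y,r\rangle-\|r\|^2-\|\varepsilon\|^2-v+M. \tag{16}$$

Let $\Delta=\sum_{j\ge2}|c_j|$ and $e_g=\max\{\mathcal E(g),\,n\|g-f^\circ\|_n^2\}$, with $\mathcal E$ as in Appendix B.2. The definition of $v$ gives $|\langle h_{w_j},r\rangle|\le\sqrt s\|Rh_{w_j}\|+\sqrt{\gamma v}$. The triangle inequality gives $\sum_j|c_j|\|Rh_{w_j}\|\le\|Rg(X)\|+2\Delta\sqrt n$. Since $2B\sqrt{\gamma v}\le v+1$, it follows that
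$$2\langle g(X),r\rangle\le2\sqrt s\,\|Rg(X)\|+4\Delta\sqrt{sn}+v+1 .$$
Also, $2\langle Y-g(X),r\rangle-\|r\|^2\le\|Y-g(X)\|^2$. Finally, (3) gives $\|Rg(X)\|\le\sqrt{n\mathcal R}+\sqrt{e_g}$. Substituting these three bounds in (16) and using Young's inequality, we get
$$b\le\mathcal G+2e_g+4\Delta\sqrt{sn}+\tfrac n4\mathcal R+5s+M+1. \tag{17}$$

Now work on the event of Theorem 3.3. Together with Lemma A.3(3), it gives
$$0\le\tfrac n2\mathcal R\le b+M(D+2). \tag{18}$$
Since $M\le s/100$, this implies $D\le2u+1$. Inserting (18) in (17) and rearranging, we obtain
$$b\le2\mathcal G+2Mu+4e_g+8\Delta\sqrt{sn}+11s. \tag{19}$$

**Step 4: annealing.** On $[T,t_\star]$ we have $\dot s=-s/T$. By (13),
$$T\dot u=\frac{b-T\,I(\mu_t\|\hat\mu_t)}s\le\frac{b-2\mathcal G}s. \tag{20}$$
Hence (19) gives
$$T\dot u\le\frac{2M}su+\frac{4e_g}s+8\Delta\sqrt{\frac ns}+11 .$$
With respect to $dt/T$ on this interval, the integrals of $1/s$, $1/\sqrt s$ and $1$ are at most $1/s_\star$, $2/\sqrt{s_\star}$ and $10\log B$. Also $u(T)\le1$ by (15). Grönwall's inequality yields
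$$s_\star u(t_\star)\le C\left(e_g+\Delta\sqrt{s_\star n}+s_\star\log B\right).$$

After $t_\star$, the function $u$ is nonincreasing by (13), and (18) gives $\frac n2\mathcal R\le s_\star u+2M$. The expansion of $\mathcal E(g)$ in Appendix B.2 and $\operatorname{Var}(\varepsilon_i\mid X)\le1$ give $\mathbb Ee_g\le2n\|g-f^\circ\|_\rho^2+1$. The exceptional event contributes at most $4/n$ to the expected risk. This proves the theorem. ∎

## E Proofs for Section 6

### E.1 Proof of Theorem 6.1

Let $n_x$ be the number of samples at $x$, and let $E(x)$ be the sum of their noises. Put $c_0=10^{-3}$. With probability tending to one, the following hold.

- $L/2\le n_{\mathbf 1}\le2L$, and $L^2/2\le n_x\le2L^2$ for all $x\ne\mathbf 1$.
- $|E(\mathbf 1)|\le c_0L$ and $\sum_xE(x)^2\le L^3$.
- At least $L/4$ points $x\ne\mathbf 1$ have $E(x)\ge L/10$.

The first statement follows from Chernoff bounds, and it makes $\|\cdot\|_n$ and $\|\cdot\|_\rho$ equivalent. Given the counts, the $E(x)$ are independent with variance $n_x/4$. The sum of their squares has mean $L^3/4$ and variance $O(L^5)$, so Chebyshev's inequality gives the second statement. By the central limit theorem, each event $E(x)\ge L/10$ with $x\neq\mathbf 1$ has probability at least $1/3$ for large $L$, which gives the third.

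Let $\delta=\hat f-f^\circ$ and $z(x)=E(x)-n_x\delta(x)$. Inner products below are unweighted sums over the cube. Let $\sigma$ be a sign change. By convexity and invariance, $\Omega\le\Omega(\hat f)$ on the segment from $\hat f$ to $\hat f\circ\sigma$. The loss therefore cannot decrease along this segment, and so
$$\langle z,\hat f\circ\sigma-\hat f\rangle\le0. \tag{21}$$

Suppose that $\sum_xn_x\delta(x)^2\le c_0^2L$. Write $\hat f=\hat f(\mathbf 1)\mathbb 1_{\{\mathbf 1\}}+\delta'$. Then
$$\hat f(\mathbf 1)\ge0.49,\qquad|z(\mathbf 1)|\le3c_0L,\qquad\|\delta'\|^2\le\frac{2c_0^2}L,\qquad\sum_x(n_x\delta(x))^2\le2c_0^2L^3 .$$
The last bound gives $\|z\|\le2L^{3/2}$. It also shows that one of the $L/4$ points above, say $x'$, has $z(x')\ge L/10-3c_0L$.

Choose the sign change $\sigma$ that exchanges $\mathbf 1$ and $x'$. The left side of (21) is at least
$$\hat f(\mathbf 1)\big(z(x')-z(\mathbf 1)\big)-2\|z\|\|\delta'\|\ge0.49\,(0.1-6c_0)L-6c_0L>0 .$$
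This contradicts (21). Hence $\|\hat f-f^\circ\|_n^2>c_0^2L/n=c_0^2n^{-2/3}$. ∎

### E.2 Proof of Proposition 6.2

We work on the intersection of three events: the bounds on the counts above, the event of Theorem 3.3, and the same event for the labels $\varepsilon$ with regression function zero. The last one gives
$$\varepsilon^\top S\varepsilon\le M(D+1)+\tfrac\kappa8m_2(\mu)\qquad\text{for all }\mu .$$

**No single neuron detects the pattern.** Let $x',x'',x'''$ be obtained from $\mathbf 1$ by flipping the first coordinate, the second, and both. Then $\mathbf 1=x'+x''-x'''$. Since $|\tanh|$ is subadditive,
$$h(\mathbf 1;w)^2\le3\big(h(x';w)^2+h(x'';w)^2+h(x''';w)^2\big)\le6\|h_w\|^2/L^2 .$$
It follows that $\langle h_w,f^\circ(X)\rangle^2\le6\|h_w\|^2$. Put $\theta=\operatorname{tr}K/\gamma$. Then $f^\circ(X)^\top Sf^\circ(X)\le6\theta$ and $\theta/(1+\theta)\le D\le\theta$. Whenever $\theta\le1/2$, Lemma A.3(3) therefore gives
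$$Y^\top SY\le6+3M+\tfrac\kappa4m_2\le4M+\tfrac12\mathrm{KL}(\mu\|\nu). \tag{22}$$

**The dynamics stays in this region.** Put $\tilde b=\mathrm{KL}(\mu\|\nu)-Y^\top SY$ and $\tilde u=(\mathcal F-\|Y\|^2)/s=\tilde b/s+D$. Inequality (16) implies $\tilde b\le\mathcal G+M$.

As in (20), we get $T\dot{\tilde u}\le M/s$ on $[T,t_\star]$, and $\tilde u$ is nonincreasing afterwards. With (15), this gives $\tilde u\le1/B+1/100\le1/50$ for all $t\ge T$. So, as long as $\theta\le1/2$, inequality (22) implies
$$Y^\top SY+sD\le s\tilde u+8M\le s/10 ,$$
which forces $\theta\le1/9$. At time $T$ we have $D\le1/B$, and hence $\theta<1/2$. By continuity, the display holds for all $t\ge T$.

**Conclusion.** For $t\ge t_\star$, we obtain $\|f_{\mu_t}(X)\|^2\le Y^\top SY=O(\log^2n)$, whereas $\|f^\circ(X)\|^2\ge L/8$. This proves the first claim.

By (3) and (18), it also gives $\mathcal F(\mu_t)-\|\varepsilon\|^2\ge cL$. Let $w_1,w_2$ be the neurons in (7). By (9) and Lemma A.3, the measure $\frac12(\nu_{w_1}+\nu_{w_2})$ has $\mathcal F-\|\varepsilon\|^2\le C\log^2n$. This proves the second claim. ∎

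### E.3 Proof of Proposition 6.3

We use the construction of Baum (1988). Split the smaller class into at most $\lceil n/(2d)\rceil$ groups of at most $d$ points. Almost surely, each group lies in a thin slab that contains no other sample.

The indicator of a slab is half the difference of two sign units. Adding a constant unit, we interpolate $Y$ with $m\le n/d+3\le2n/d$ sign units whose coefficients are $\pm1$. Approximate these by steep tanh neurons. Then (9) gives
$$\inf J_s\le sm+\gamma m^2\le n/8+1\le3n/16 .$$
For $\mu$ as in the statement, $\|Y-f_\mu(X)\|^2\le J_s(\mu)\le n/4$. Since $\|Y\|=\sqrt n$, we conclude that $\|f_\mu(X)\|\ge\sqrt n/2$. ∎
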